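\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AS}{\boldsymbol{A}^S}
\newcommand{\ilam}{\boldsymbol{\lambda}}
\newcommand{\ulam}{\underline{\lambda}}
\newcommand{\olam}{\overline{\lambda}}
\DeclareMathOperator{\diag}{diag}

\title{An elementary proof of the boundary point theorem\\
for eigenvalue sets of symmetric interval matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hlad\'{i}k, Daney and Tsigaridas showed that each boundary point of the
eigenvalue set of a real symmetric interval matrix is an eigenvalue of a
principal submatrix of a vertex matrix of a special form. We derive their
theorem from one quadratic inequality. The proof does not differentiate
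eigenvalues, and it is the same for simple and multiple ones. We also show, by
a $4\times4$ example, that the conclusion can fail for an endpoint of the range
of the $j$th eigenvalue if that endpoint is interior to the eigenvalue set.
This answers a question of the same authors.

\medskip\noindent
\textbf{Key-words:} Interval matrix, symmetric matrix, eigenvalue set, vertex
matrix, Temple's inequality
\end{abstract}

\section{Introduction}

When the entries of a symmetric matrix are known only up to tolerances, each of
its eigenvalues ranges over an interval. The union of these intervals is called
the eigenvalue set. It is determined by its finitely many boundary points, so
one would like to find these points among the eigenvalues of an explicit finite
list of matrices.

Several results of this kind are known. Deif \cite{Dei1991} obtained exact
bounds when the signs of the eigenvector components do not vary. Hertz
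\cite{Her1992} showed that the two outermost points of the eigenvalue set are
attained at vertex matrices given by sign vectors. Rohn \cite{Roh1993} described
the boundary points in the problem without the symmetry constraint. In the
symmetric problem, Hlad\'{i}k, Daney and Tsigaridas \cite[Theorem~1]{HDT2011}
reached all boundary points by adding to the list the principal submatrices of
the vertex matrices. Their theorem is the basis of the submatrix vertex
enumeration algorithm, and it is the subject of this note.

The only earlier proof that we know is the one in \cite{HDT2011}. It passes to
the submatrix on the support of an eigenvector, differentiates the eigenvalue
with respect to each entry, and pushes the entries to their bounds one at a
time. The argument is brief, but it rests on eigenvalue perturbation theory.
The derivative formula is that of a simple eigenvalue, whereas the theorem
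allows any multiplicity. Moreover, the eigenvalue that has to move is that of
the whole matrix, not that of the submatrix. These points can be settled with
Rellich's theorem on analytic eigenvalue branches \cite[Ch.~II]{Kat1976}.

We replace all of this by the following observation. If a symmetric matrix $B$
has no eigenvalue in $(\lambda,\mu)$, then $(B-\lambda I)(B-\mu I)$ is positive
semidefinite. Evaluating this quadratic form at one fixed vector determines all
the required entries at once, and no perturbed eigenvalue or eigenvector has to
be followed. The observation is classical; it is the step behind the eigenvalue
bounds of Temple \cite{Tem1928} and Kato \cite{Kat1949}. The choice of the
submatrix and of the sign vector is taken from \cite{HDT2011}. Our contribution
is to use the observation to justify that choice.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main}
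contains the theorem and its proof. Section~\ref{sec:inner}, which the proof
does not need, treats endpoints that are not boundary points. We close in
Section~\ref{sec:conclusion}.

\section{Basic definitions and background}\label{sec:prelim}

Let $\underline{A},\overline{A}\in\R^{n\times n}$ be symmetric, with
$\underline{A}\leq\overline{A}$ entrywise. They define the \emph{symmetric
interval matrix}
\[
\AS:=\{A\in\R^{n\times n};\ A=A^T,\ \underline{A}\leq A\leq\overline{A}\},
\]
a compact convex set with midpoint
$A_c:=\frac12(\underline{A}+\overline{A})$ and radius
$A_\Delta:=\frac12(\overline{A}-\underline{A})$. For $z\in\{\pm1\}^n$ we have
two \emph{vertex matrices}
\[
A_z^{\pm}:=A_c\pm\diag(z)A_\Delta\diag(z)\in\AS .
\]
The $(i,j)$ entry of $A_z^+$ is $\overline{a}_{ij}$ if $z_i=z_j$, and
$\underline{a}_{ij}$ otherwise.

The eigenvalues $\lambda_1(A)\geq\dots\geq\lambda_n(A)$ of a symmetric matrix
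are continuous functions of $A$. Hence the range of $\lambda_j$ on $\AS$ is a
compact interval $\ilam_j=[\ulam_j,\olam_j]$; cf.\ \cite{HDT2010}. The
\emph{eigenvalue set} of $\AS$ is
\[
\Lambda:=\ilam_1\cup\dots\cup\ilam_n .
\]
The remaining notation is as follows.
\begin{center}
\begin{tabular}{lp{0.7\textwidth}}
$A[J]$ & the principal submatrix of $A$ with rows and columns in $J$\\[1mm]
$x_J$ & the subvector of $x$ with components in $J$\\[1mm]
$\partial\Lambda$ & the boundary of $\Lambda$ in $\R$\\[1mm]
$\|x\|_2$ & the Euclidean norm of $x$
\end{tabular}
\end{center}

\section{Main theorem}\label{sec:main}

If $\widetilde{A}_c=A_c[J]$ and $\widetilde{A}_\Delta=A_\Delta[J]$, then
$A_z^\pm[J]=\widetilde{A}_c\pm\diag(z_J)\widetilde{A}_\Delta\diag(z_J)$.
Thus the following is exactly Theorem~1 of \cite{HDT2011}.

\begin{theorem}[Hlad\'{i}k, Daney, Tsigaridas]\label{thm:main}
For every $\lambda\in\partial\Lambda$ there is a nonempty set
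$J\subseteq\{1,\dots,n\}$ with both of the following properties.
\begin{itemize}
\item[(i)] If $\lambda=\olam_j$ for some $j$, then $\lambda$ is an eigenvalue
of $A_z^+[J]$ for some $z\in\{\pm1\}^n$.
\item[(ii)] If $\lambda=\ulam_j$ for some $j$, then $\lambda$ is an eigenvalue
of $A_z^-[J]$ for some $z\in\{\pm1\}^n$.
\end{itemize}
\end{theorem}

\begin{proof}
As $\Lambda$ is a finite union of compact intervals, $\lambda$ belongs to
$\Lambda$ and is an endpoint of an open interval disjoint from $\Lambda$.
Negating $\AS$ and $\lambda$ interchanges (i) and (ii), so we may take this
interval to be $(\lambda,\mu)$ with $\mu>\lambda$. If $\lambda=\ulam_j$ for
some $j$, then $\ilam_j=\{\lambda\}$; every matrix in $\AS$ then has the
eigenvalue $\lambda$, and $J=\{1,\dots,n\}$ works. Otherwise only (i) needs
proof.

Take $A\in\AS$ and $x\neq0$ with $Ax=\lambda x$. Let $J:=\{i;\ x_i\neq0\}$,
choose $z\in\{\pm1\}^n$ with $z_ix_i\geq0$ for all $i$, and put $E:=A_z^+-A$.
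By the description of the entries of $A_z^+$,
\begin{equation}\label{eq:sign}
e_{ij}x_ix_j\geq0\quad\text{for all }i,j .
\end{equation}
For $0<t\leq1$ the matrix $B:=A+tE$ lies in $\AS$, so it has no eigenvalue in
$(\lambda,\mu)$. The symmetric matrix $(B-\lambda I)(B-\mu I)$ therefore has
the nonnegative eigenvalues $(\lambda_i(B)-\lambda)(\lambda_i(B)-\mu)$. Since
$(B-\lambda I)x=tEx$, we get
\begin{equation}\label{eq:key}
0\leq x^T(B-\lambda I)(B-\mu I)x=t^2\|Ex\|_2^2-t(\mu-\lambda)\,x^TEx .
\end{equation}
Dividing by $t$ and letting $t\to0$ gives $x^TEx\leq0$. So all the terms in
\eqref{eq:sign} vanish, that is, $E[J]=0$. Hence
$A_z^+[J]\,x_J=A[J]\,x_J=\lambda x_J$.
\end{proof}

The second paragraph of the proof applies to \emph{every} $A\in\AS$ with
eigenvalue $\lambda$ and \emph{every} associated eigenvector $x$, provided that
$\Lambda$ has a gap immediately to the right of $\lambda$. It then also
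supplies the two facts about eigenvectors that appear in the proof in
\cite{HDT2011}: the vertex submatrix has the eigenvector $x_J$, whose sign
vector is $z_J$, and the block of $A$ with rows outside $J$ and columns in $J$
annihilates $x_J$.

The case $\ilam_j=\{\lambda\}$, which is not discussed in \cite{HDT2011}, is
there because a boundary point $\olam_j$ need not have a gap on its right. For
the matrices $\diag(a,0)$, $a\in[0,1]$, we have $\Lambda=[0,1]$ and
$\olam_2=\ulam_1=0$.

\section{Endpoints inside the eigenvalue set}\label{sec:inner}

When the intervals $\ilam_j$ meet, some of their endpoints may be interior
points of $\Lambda$. It is remarked in \cite{HDT2011} that the conclusion of
the theorem persists for such endpoints in the absence of multiple eigenvalues.
Inequality \eqref{eq:key} gives this too, and requires separation on one side
only. We state the result for upper endpoints; lower ones follow by negation.

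\begin{proposition}\label{prop:local}
Let $A\in\AS$ satisfy $\lambda_j(A)=\olam_j$, and suppose that $j=1$ or
$\lambda_{j-1}(A)>\lambda_j(A)$. Then $\olam_j$ is an eigenvalue of $A_z^+[J]$
for some $z\in\{\pm1\}^n$ and some nonempty $J\subseteq\{1,\dots,n\}$.
\end{proposition}

\begin{proof}
Put $\lambda:=\olam_j$ and fix $\mu>\lambda$, with $\mu<\lambda_{j-1}(A)$ if
$j>1$. Every $B\in\AS$ satisfies $\lambda_j(B)\leq\lambda$. If $j>1$ and $B$ is
close to $A$, then also $\lambda_{j-1}(B)>\mu$. Thus the matrices of $\AS$ near
$A$ have no eigenvalue in $(\lambda,\mu)$. The second paragraph of the proof of
Theorem~\ref{thm:main} now applies, with $t$ restricted to small positive
values.
\end{proof}

Hlad\'{i}k, Daney and Tsigaridas \cite[Section~3]{HDT2011} asked whether the
conclusion of Theorem~\ref{thm:main} holds for all the endpoints $\ulam_j$ and
$\olam_j$. It does not. We are not aware of an earlier counterexample.

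\begin{example}\label{ex:counter}
Let $\AS$ consist of the matrices
\[
A(p,q)=\begin{pmatrix}0&p&1&1\\ p&0&1&-1\\ 1&1&0&q\\ 1&-1&q&0\end{pmatrix},
\qquad p,q\in[-1,1].
\]
Their characteristic polynomials are
\[
\xi^4-(4+p^2+q^2)\,\xi^2+4+p^2q^2 .
\]
Each spectrum is symmetric about zero, so $\lambda_1\geq\lambda_2\geq0$ and
$\lambda_1^2+\lambda_2^2=4+p^2+q^2\geq4$. Hence $\lambda_1\geq\sqrt2$, with
equality at $p=q=0$, where the polynomial is $(\xi^2-2)^2$. Consequently
\[
\ulam_1=\sqrt2,\qquad \olam_4=-\sqrt2 .
\]
Every vertex matrix has $p,q\in\{\pm1\}$, so its diagonal is zero and its other
entries are $\pm1$. Its principal submatrices of orders $1,2,3,4$ have the
characteristic polynomials
\[
\xi,\qquad \xi^2-1,\qquad \xi^3-3\xi\pm2,\qquad \xi^4-6\xi^2+5,
\]
respectively. None of them vanishes at $\sqrt2$ or $-\sqrt2$. Thus the
conclusion of (i) fails for $\olam_4$, and that of (ii) fails for $\ulam_1$.

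This is consistent with Theorem~\ref{thm:main}. Comparing $A(0,0)$ with
$A(1,1)$ shows that $[1,\sqrt2]\subseteq\ilam_2$ and
$[\sqrt2,\sqrt5]\subseteq\ilam_1$, so $\pm\sqrt2$ are interior points of
$\Lambda$.
\end{example}

\section{Conclusion and future directions}\label{sec:conclusion}

The boundary point theorem of \cite{HDT2011} follows in full from the
nonnegativity of the quadratic form in \eqref{eq:key}. The same inequality
handles any upper endpoint $\olam_j$ attained at a matrix whose $j$th
eigenvalue is strictly below all the preceding ones, and likewise for lower
endpoints. By Example~\ref{ex:counter}, principal submatrices of vertex
matrices do not account for all the remaining endpoints. Describing those
endpoints is a problem that we leave open.

\end{document}
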